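# Discounted KKT Points and the Limits of Safe Descent in Reference-Governed Optimal Output Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when safe descent can carry a network of stabilized agents from a safe steady state to a constrained optimum. We consider strongly convex costs, convex output constraints, smooth exponentially stable nonlinear tracking layers, and references that are in agreement. Every gradient-projection filter that permits a frozen reference generates descent trajectories. We show that the obstruction to safe descent is a *discounted KKT condition*, which involves the agents' transfer matrices at a real frequency $\sigma$. Under a constraint qualification, a nonoptimal steady state that satisfies this condition for no $\sigma$ is joined to the optimum by safe descent. Otherwise, at all sufficiently small gains, no safe descent trajectory leaves it, and the minimum escape time from depth $\delta$ inside the safe set is $(1+o(1))\sigma_*^{-1}\log(1/\delta)$, where $\sigma_*$ is the smallest such frequency. For linear layers without nonnegative real zeros and one common smooth constraint, such traps are absent for all costs and gains exactly when each transfer matrix is a scalar multiple of the identity. We also prove that filters with quadratic, strictly dissipative safety margins and linear barrier rates jam, at every gain, near a nondegenerate optimum on a shared constraint when there are at least two outputs. A governor that gives up descent restores exponential convergence from strictly feasible steady states.

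## 1. Introduction

Feedback optimization drives a stable plant to an optimal steady state by using measured outputs in an optimization algorithm [2]. Safe gradient flows [3] enforce constraints by passing the gradient through a control barrier function quadratic program (CBF-QP). When the constraints concern physical outputs, the difficult case is an optimum on the safety boundary. The high-order CBF (HOCBF) design of [4] has stability guarantees for interior optima, but it can create stable nonoptimal equilibria on the boundary. The dynamics of related filters for linear plants are analyzed in [5].

Shangguan, Xiao, Yang and Guan [1] propose to avoid these equilibria by filtering the reference of a tracking layer. Their QP uses dynamic safety margins (DSMs) [6, 7] and, as in [8], its barrier constraints always allow the reference to be frozen. They prove an equivalence between equilibria and KKT points under a compatibility condition, and convergence under strong regularity and a small-gain condition. In their benchmark, the HOCBF design fails when the tracking gains are anisotropic. This leaves a basic question open: is that failure caused by the choice of barrier, or by the plant?

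We answer this question for all governors that satisfy a descent inequality, including the governor of [1] once its references agree. Governors may be discontinuous, have memory, and know the model and the costs. For smooth convex problems and exponentially stable tracking layers, the contributions are as follows.

- Under a constraint qualification and at small gain, the steady states that trap safe descent are exactly the discounted KKT points. The smallest discount rate gives the exact leading term of the minimum escape time (Theorem 1).
- At a smooth boundary point without blocking real zeros, safe descent preserves optimality for all costs and gains if and only if the linearized tracking layers decouple the normal output from tangential commands (Theorem 2). If decoupling fails at a nondegenerate boundary optimum, small-gain traps accumulate there (Theorem 3).
- With quadratic, strictly dissipative margins and at least two outputs, the QP of [1] is not locally convergent to a nondegenerate optimum on a shared constraint. This holds at every gain, even with isotropic tracking (Theorem 4 and Proposition 2).
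- An explicit governor that is allowed to raise the cost attains an exponential bound that Theorem 3 rules out for small-gain descent (Theorem 5).

Several ingredients are classical. Real eigenvalues and zeros obstruct controllability of linear systems under conic constraints [9–11], and evaluating a Laplace transform at a real point is the standard proof of undershoot [12]. Our positive pulses use the Post–Widder kernel [13] and are related to nonovershooting synthesis [14]. Discounted KKT points are analogous to the modified golden rule of growth theory [15]. Jamming, and its cure by an inward push, are known for feasible-direction methods [16, 17]. To our knowledge, the characterization of safe descent, the escape-time formula, and the jamming of DSM filters are new.

**Notation.** The Euclidean norm is $|\cdot|$, and $\Pi_X$ is the projection onto a closed convex set $X$. Vector inequalities are componentwise. For a stable transfer function $f$, $f*\varphi$ is the convolution of its impulse response with $\varphi$. For $\sigma>0$, we write $\hat w=\int_0^\infty e^{-\sigma t}w\,dt$ and $\|w\|_\sigma^2=\int_0^\infty e^{-\sigma t}|w|^2dt$. The positive constants $K$ and $c$ may change from line to line. Differential inequalities hold almost everywhere.

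## 2. Safe Descent in Reference-Governed Output Agreement

Consider $N$ agents with their tracking controllers, and stack all their states in $\chi$. If the references in [1] agree initially, its agreement-flow constraint keeps them equal. We work on this invariant set, so that
$$
\dot\chi=F(\chi,g),\qquad y_i=h_i(\chi)\in\mathbb R^p,\qquad \dot g=\rho . \tag{1}
$$
Agent $i$ has a cost $c_i$ and finitely many constraints $\eta_{ik}(y_i)\ge0$.

**Assumption 1 (Objectives and constraints).** Each $c_i$ is $C^2$ and strongly convex with Lipschitz gradient. Each $\eta_{ik}$ is $C^2$ and concave. With $s(g):=\min_{i,k}\eta_{ik}(g)$, the set $\mathcal S:=\{s\ge0\}$ is compact and contains a point $g^\circ$ with $s^\circ:=s(g^\circ)>0$.

Let $C:=\sum_ic_i$ have convexity modulus $\omega$ and gradient Lipschitz constant $\vartheta$. Let $r^\star$ minimize $C$ on $\mathcal S$, and let $D:=\operatorname{diam}\mathcal S$. The measured gradient is $\xi:=\sum_i\nabla c_i(y_i)$.

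**Assumption 2 (Tracking layer).** The maps $F$ and $h_i$ are $C^2$. On a neighborhood of $\mathcal S$ there is a $C^2$ map $\chi^\star$ with $F(\chi^\star(g),g)=0$ and $h_i(\chi^\star(g))=g$. Put $x:=\chi-\chi^\star(g)$. There are a $C^1$ function $V(\chi,g)$ and constants $\bar x,d_1,\dots,d_4>0$ such that, for $g\in\mathcal S$ and $|x|\le\bar x$,
$$
d_1|x|^2\le V\le d_2|x|^2,\qquad \nabla_\chi V^\top F\le-d_3|x|^2,\qquad |\nabla_gV|\le d_4|x|. \tag{2}
$$

Both assumptions hold throughout. In this region $|y_i-g|+|\xi-\nabla C(g)|\le K|x|$. The function $U:=\sqrt V$ is locally Lipschitz in time when $\rho$ is locally bounded. With $\gamma:=d_3/(2d_2)$, (2) gives
$$
\dot U\le-\gamma U+K|\rho|,\qquad |x(t)|\le Ke^{-\gamma t}|x(0)|+K\int_0^te^{-\gamma(t-\tau)}|\rho(\tau)|\,d\tau . \tag{3}
$$

A *trajectory* is a solution of (1) on $[0,\infty)$ with measurable, locally bounded $\rho$. It is *safe* if $g\in\mathcal S$, $|x|\le\bar x$ and all $\eta_{ik}(y_i)\ge0$ at all times. It *starts at rest at* $b$ if $g(0)=b$ and $x(0)=0$. It is a *$\kappa$-descent trajectory*, for a gain $\kappa>0$, if
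$$
\xi^\top\rho\le-|\rho|^2/\kappa . \tag{4}
$$

**Remark 1 (Scope of the descent inequality).** Suppose that
$$
\rho=\Pi_{\mathcal K(t)}(-\kappa\xi) \tag{5}
$$
for closed convex sets $\mathcal K(t)\ni0$. The projection inequality $(\rho+\kappa\xi)^\top(v-\rho)\ge0$, taken at $v=0$, gives (4). While its margins are nonnegative, the QP of [1] has this form with $\kappa=1/N$. Scaling all costs has the same effect as scaling $\kappa$.

**Problem 1 (Minimum time of safe descent).** Fix $b\in\mathcal S\setminus\{r^\star\}$ and $0<\varepsilon<|b-r^\star|$. For $\delta\in[0,1]$, let $b_\delta:=b+\delta(g^\circ-b)$. Let $T(\delta)$ be the infimum of the times at which $|g(t)-r^\star|\le\varepsilon$, over all safe $\kappa$-descent trajectories starting at rest at $b_\delta$. Decide whether $T(0)$ is finite, and determine $T(\delta)$ as $\delta\downarrow0$.

These initial conditions arise whenever a network has settled near a boundary optimum and its costs then change.

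## 3. Discounted KKT Points

### 3.1 Definition

For $b\in\mathcal S$, evaluate $A:=\partial_\chi F$, $B:=\partial_gF$ and $H_i:=\partial_\chi h_i$ at $(\chi^\star(b),b)$, and let $W:=\partial_g\chi^\star(b)$. By (2) the equilibrium is exponentially stable, so $A$ is Hurwitz [18, Cor. 4.3]. Since $AW+B=0$ and $H_iW=I$, the linearized transfer matrix from $g$ to $y_i$ is
$$
G_i(\sigma;b):=H_i(\sigma I-A)^{-1}B=I-\sigma H_i(\sigma I-A)^{-1}W. \tag{6}
$$
Let $\mathcal A(b):=\{(i,k):\eta_{ik}(b)=0\}$ and $a_{ik}:=\nabla\eta_{ik}(b)$.

**Definition 1.** For $\sigma\ge0$, the point $b\in\mathcal S$ is a *$\sigma$-KKT point* if
$$
\nabla C(b)=\sum_{(i,k)\in\mathcal A(b)}\big(\mu_{ik}I+\lambda_{ik}G_i(\sigma;b)^\top\big)a_{ik},\qquad \mu_{ik},\lambda_{ik}\ge0. \tag{7}
$$
Let $\sigma_*(b)\in[0,\infty]$ be the infimum of such $\sigma$, with $\inf\emptyset=\infty$. The point $b$ is *regular* if, for every $\sigma\ge0$, some $v$ satisfies $a_{ik}^\top v>0$ and $a_{ik}^\top G_i(\sigma;b)v>0$ for all $(i,k)\in\mathcal A(b)$.

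Regularity is the Mangasarian–Fromovitz condition at every real frequency. Because $G_i(0;b)=I$, the only $0$-KKT point is $r^\star$.

Let $M(\sigma)$ be the matrix whose row $M_0$ is $-\nabla C(b)^\top$ and whose other rows $M_j$ are the active $a_{ik}^\top$ and $a_{ik}^\top G_i(\sigma;b)$. For regular $b$,
$$
b\text{ is not }\sigma\text{-KKT}\iff M(\sigma)v>0\text{ for some }v. \tag{8}
$$
For the forward implication, apply Farkas' lemma and add a small multiple of the vector given by regularity. The converse is immediate. The right side of (8) is an open condition in $\sigma$. Hence, for regular $b\ne r^\star$, the number $\sigma_*(b)$ is positive, and it is attained when finite.

### 3.2 Trapping estimate

**Proposition 1 (Discounted KKT points are traps).** There is a constant $K_0$, depending only on the data of Assumptions 1 and 2, with the following property. Let $b$ satisfy (7) with $\sigma>0$, put $\Lambda:=\sum\lambda_{ik}$, and suppose that
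$$
2\kappa K_0\big(1+\Lambda(1+\sigma)\big)\le1. \tag{9}
$$
Then every safe $\kappa$-descent trajectory satisfies, with $\delta_0:=|x(0)|+|g(0)-b|$,
$$
\|\rho\|_\sigma^2\le\delta_0,\qquad |g(t)-g(0)|^2\le\delta_0e^{\sigma t}/\sigma . \tag{10}
$$

*Proof.* Here $K$ is independent of $b$, $\sigma$ and $\kappa$. By (4), $|\rho|\le\kappa|\xi|$ is bounded, so all integrals below converge. Put $z:=g-b$ and $X:=\delta_0+\|\rho\|_\sigma$.

Integrating $\dot V\le-\frac{d_3}2|x|^2+K|\rho|^2$ against $e^{-\sigma t}$ gives $\|x\|_\sigma\le KX$. Integration by parts gives
$$
\sigma\|z\|_\sigma^2=|z(0)|^2+2\int_0^\infty e^{-\sigma t}z^\top\rho\,dt .
$$
By Young's inequality,
$$
\sigma^2\|z\|_\sigma^2\le2\sigma|z(0)|^2+4\|\rho\|_\sigma^2. \tag{11}
$$

The derivatives of $F$, $h_i$ and $\chi^\star$ are Lipschitz on the compact operating region. Therefore
$$
\dot x=Ax-W\rho+R_0,\qquad y_i-g=H_ix+R_i,
$$
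with $|R_j|\le K(|x|+|z|)(|x|+|\rho|)$ for $j=0,\dots,N$. The Cauchy–Schwarz inequality and (11) yield $\sigma|\hat R_j|\le K(1+\sigma)X^2$.

Take Laplace transforms at $\sigma$. Using $\hat\rho=\sigma\hat z-z(0)$ and (6), we obtain
$$
\widehat{y_i-b}=G_i(\sigma;b)\hat z+H_i(\sigma I-A)^{-1}\big(x(0)+Wz(0)+\hat R_0\big)+\hat R_i .
$$
The resolvent is bounded uniformly over $\sigma\ge0$ and $b\in\mathcal S$.

For active constraints, safety and concavity give $a_{ik}^\top(y_i-b)\ge0$ and $a_{ik}^\top z\ge0$ at all times. Transform these inequalities and combine them with the multipliers in (7). This gives
$$
\sigma\nabla C(b)^\top\hat z\ge-K\Lambda(1+\sigma)(\delta_0+X^2). \tag{12}
$$
Integration by parts and the bound $C(g)-C(b)\ge\nabla C(b)^\top z$ give
$$
\int_0^\infty e^{-\sigma t}\nabla C(g)^\top\rho\,dt\ge\sigma\nabla C(b)^\top\hat z-K\delta_0 .
$$
Replacing $\nabla C(g)$ by $\xi$ changes the integral by at most $K\|x\|_\sigma\|\rho\|_\sigma\le KX^2$. Since $\delta_0$ is bounded, $X^2\le K\delta_0+2\|\rho\|_\sigma^2$. Thus (4) and (12) imply
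$$
\kappa^{-1}\|\rho\|_\sigma^2\le K_0\big(1+\Lambda(1+\sigma)\big)\big(\delta_0+\|\rho\|_\sigma^2\big).
$$
With (9), this proves the first bound in (10). The second follows by Cauchy–Schwarz. ∎

**Remark 2 (Linear layers).** Suppose that $F$ and $h_i$ are affine and that a safe trajectory starts at rest at a $\sigma$-KKT point $b$, with $\sigma>0$. Then $\widehat{y_i-b}=G_i(\sigma;b)\hat z$, so $\nabla C(b)^\top\hat z\ge0$. Strong convexity gives
$$
\int_0^\infty e^{-\sigma t}\big(C(g)-C(b)\big)dt\ge\frac\omega2\|g-b\|_\sigma^2 .
$$
Thus staying at $b$ minimizes the discounted cost, which explains the name. Every safe departure must at some time raise $C(g)$ above $C(b)$. No gain condition is involved.

## 4. Escape by Safe Descent

We now show that (7) is the only obstruction at a regular point. By (8), each frequency below $\sigma_*$ admits a direction that lowers the cost and increases all active slacks. These directions generally differ between frequencies, and they must be combined into one signal. Throughout this section, $b\ne r^\star$ is regular.

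### 4.1 Rational directions

**Lemma 1 (Rational selection).** Let $J=[0,\bar\sigma]$ with $\bar\sigma<\sigma_*(b)$, or let $J=[0,\infty)$ if $\sigma_*(b)=\infty$. There is a strictly proper rational vector $v$, with poles only at $-1$, such that $M(\sigma)v(\sigma)>0$ on $J$.

*Proof.* Put $u:=1/(1+\sigma)$. It suffices to find a vector polynomial in $u$, since multiplication by $u$ then makes it strictly proper.

The solution sets in (8) are convex, and each solution remains valid for nearby $\sigma$. A partition of unity therefore gives a continuous $v_c$ with $Mv_c>0$ on $J$. For compact $J$, approximate $v_c$ uniformly by a polynomial in $u$.

Now let $J=[0,\infty)$. Order the field of real rational functions by the sign near $+\infty$. Gordan's alternative holds over every ordered field, by Fourier–Motzkin elimination. So either some rational $v_\infty$ satisfies $Mv_\infty>0$ for large $\sigma$, or some nonzero rational $\lambda$, nonnegative for large $\sigma$, satisfies $\lambda^\top M=0$. The latter contradicts (8). After multiplication by a squared common denominator and a power of $u$, $v_\infty$ is a polynomial in $u$.

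Choose the partition of unity so that $v_c=v_\infty$ for large $\sigma$. Then every entry of $Mv_c$ is at least $cu^l$ on $J$, for some integer $l\ge0$. The function $u^{-l}(v_c-v_\infty)$ vanishes near $u=0$, so it is continuous on $[0,1]$. Approximate it uniformly by a polynomial $P(u)$. Since $M$ is bounded on $J$, the vector $v_\infty+u^lP(u)$ works when the approximation error is small enough. ∎

### 4.2 Positive pulses

**Lemma 2 (Positive pulses).**

(a) Let $0<\bar\sigma<\sigma_*(b)$. There are $w:\mathbb R\to\mathbb R^p$ and a positive, bounded, integrable $\varphi$, with $\varphi(t)\sim e^{\bar\sigma t}$ as $t\to-\infty$, such that
$$
|w|\le K\varphi,\qquad M_j*w\ge c\varphi\quad\text{for all }j.
$$

(b) Let $\sigma_*(b)=\infty$, and write $\langle t\rangle:=\min\{t,1\}$. There are integers $n\ge q\ge1$, a number $\beta>0$, and $w$ supported on $[0,\infty)$ such that, for $t\ge0$ and $\varphi(t)=t^ne^{-\beta t}$,
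$$
|w|\le K\varphi,\qquad M_j*w\ge c\langle t\rangle^q\varphi\quad\text{for all }j.
$$

*Proof.* Take $v$ from Lemma 1 and put $f_j:=M_jv$. Choose $\beta>0$ so that every $f_j$ is positive on $[-\beta,0]\cup J$, and all poles of $v$ and $f_j$ have real part below $-2\beta$. In both cases we set $w:=v*\varphi$, so that $M_j*w=f_j*\varphi$.

(a) Let $\varphi(t):=(e^{-\bar\sigma t/n}+e^{\beta t/n})^{-n}$ and $\theta:=\dot\varphi/\varphi$. Then $-\beta<\theta<\bar\sigma$ and $-(\bar\sigma+\beta)^2/(4n)\le\dot\theta\le0$. Hence, for $\tau\ge0$,
$$
\Big|\frac{\varphi(t-\tau)}{\varphi(t)}-e^{-\theta(t)\tau}\Big|\le\frac{(\bar\sigma+\beta)^2\tau^2}{8n}e^{\beta\tau}.
$$
The impulse responses are $O(e^{-2\beta\tau})$. It follows that $(f_j*\varphi)(t)/\varphi(t)=f_j(\theta(t))+O(1/n)$ uniformly in $t$, and likewise for $v$. A sufficiently large $n$ proves (a).

(b) Let $\psi(\tau)$ be $e^{\beta\tau}$ times the impulse response of $f_j$. Then $\psi\in L^1$, its Laplace transform is $f_j(\sigma-\beta)$, and
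$$
I_n(t):=\frac{(f_j*\varphi)(t)}{\varphi(t)}=\int_0^\infty\psi(\tau)(1-\tau/t)_+^n\,d\tau .
$$
The same formula for $v$ gives $|w|\le K\varphi$.

Since $f_j$ is positive for large $\sigma$, we have $\psi(\tau)\sim c\tau^{q_j-1}$ at zero, where $q_j$ is the relative degree of $f_j$. Choose $\tau_0$ with $\psi>0$ on $(0,2\tau_0]$. Then $I_n(t)>0$ for $0<t\le2\tau_0$.

For $t>2\tau_0$, put $\sigma:=n/t$. The weight $(1-\tau/t)_+^n$ is nonincreasing in $\tau$, and its values at $2\tau_0$ and $\tau_0$ have ratio at most $e^{-\sigma\tau_0}$. Thus
$$
I_n(t)\ge(1-\tau_0/t)^n\Big(\int_0^{\tau_0}\psi\,d\tau-e^{-\sigma\tau_0}\|\psi\|_{L^1}\Big).
$$
This is positive for $\sigma\ge\sigma_1$, where $\sigma_1$ does not depend on $n$.

For $\sigma\le\sigma_1$, use the uniform convergence of $(1-\zeta/n)_+^n$ to $e^{-\zeta}$ on $\zeta\ge0$. It gives $I_n(t)=f_j(\sigma-\beta)+o(1)$ uniformly, and $f_j$ has a positive minimum on $[-\beta,\sigma_1-\beta]$.

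Fix a large $n\ge q:=\max_jq_j$. Then $I_n$ is continuous and positive on $(0,\infty)$, bounded away from zero for large $t$, and of exact order $t^{q_j}$ at zero. Hence $I_n(t)\ge c\langle t\rangle^q$. ∎

### 4.3 Exact escape time

**Lemma 3 (Descent from the interior).** Given $s_0,\varepsilon,\kappa>0$, every sufficiently small speed $u>0$ has the following property. Suppose that $s(g(0))\ge s_0$, $|g(0)-r^\star|>\varepsilon$ and $|x(0)|\le u$. Move $g$ straight toward $r^\star$ at speed $u$, and freeze it at distance $\varepsilon$. The result is a safe $\kappa$-descent trajectory.

*Proof.* Concavity gives $s(g)\ge s_0\varepsilon/D$ along the segment, and (3) gives $|x|\le Ku$. This proves safety for small $u$. Optimality of $r^\star$ and strong convexity give $\nabla C(g)^\top(r^\star-g)\le-\omega|g-r^\star|^2$. During the motion, therefore, $\xi^\top\rho\le-\omega\varepsilon u+Ku^2\le-u^2/\kappa$ for small $u$. ∎

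**Theorem 1 (Traps and exact escape time).** Let $b\in\mathcal S\setminus\{r^\star\}$ be regular, and let $0<\varepsilon<|b-r^\star|$.

(i) Suppose that $\sigma_*(b)=\infty$. For every $\kappa>0$, some safe $\kappa$-descent trajectory starting at rest at $b$ satisfies $g,y_i\to r^\star$. Moreover, $T(\delta)=o(\log(1/\delta))$.

(ii) Suppose that $\sigma_*(b)<\infty$. There is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$, every safe $\kappa$-descent trajectory starting at rest at $b$ is constant, and
$$
\lim_{\delta\downarrow0}\frac{T(\delta)}{\log(1/\delta)}=\frac1{\sigma_*(b)}. \tag{13}
$$

*Proof.* **Lower bound.** In case (ii), apply Proposition 1 at $\sigma=\sigma_*(b)$, with $\kappa_0$ given by (9). Here $\delta_0=\delta|g^\circ-b|$. For $\delta=0$, (10) forces $\rho=0$. For small $\delta>0$, reaching the $\varepsilon$-ball requires a displacement bounded away from zero. So (10) gives
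$$
T(\delta)\ge\sigma^{-1}\log(1/\delta)-O(1). \tag{14}
$$

**Small motions.** Start at rest at $b_\delta$ at a time $t_0$, and let $\ell(t):=\int_{t_0}^t|\rho|$. While $g\in\mathcal S$ and $\delta+\ell$ is small, (3) gives $|x|\le K\ell$. Hence $|\chi-\chi^\star(b)|+|g-b|\le K(\delta+\ell)$.

Linearize (1) at $(\chi^\star(b),b)$. Since $A$ is Hurwitz and $\ell$ is nondecreasing, variation of constants gives
$$
y_i(t)=b_\delta+\int_{t_0}^tG_i*\rho+O\big((\delta+\ell(t))^2\big).
$$
For $j\ge1$, let $s_j$ be the slack $\eta_{ik}(g)$ or $\eta_{ik}(y_i)$ associated with the row $M_j$. Concavity gives $a_{ik}^\top(b_\delta-b)\ge s^\circ\delta$, so
$$
s_j(t)\ge s^\circ\delta+\int_{t_0}^tM_j*\rho-K(\delta+\ell(t))^2. \tag{15}
$$
For reference slacks, (15) does not involve the plant. It can therefore be used first to verify $g\in\mathcal S$. The inactive constraints and the bound $|x|\le\bar x$ hold when $\delta+\ell$ is small. Finally, (4) holds whenever
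$$
M_0\rho\ge K(\delta+\ell)|\rho|+|\rho|^2/\kappa . \tag{16}
$$

We take $\rho=\alpha w$ for $t\ge t_0$, with $w$ from Lemma 2 and a small amplitude $\alpha>0$. Let $\Phi(t)$ be the integral of $\varphi$ up to time $t$, so that $\ell\le K\alpha\Phi$. Constants below are independent of $\alpha$, $\delta$ and $t$.

**Upper bound.** Fix $0<\bar\sigma<\sigma_*(b)$ and use pulse (a). For small $\delta>0$, choose $t_0$ by $\Phi(t_0)=\delta$. Then $t_0=-\bar\sigma^{-1}\log(1/\delta)+O(1)$.

The omitted input before $t_0$ has $L^1$ norm at most $K\alpha\delta$, and the step responses of $M_j$ are bounded. Thus (15) gives
$$
s_j(t)\ge(s^\circ-K\alpha)\delta+c\alpha\Phi(t)-K(\delta+\alpha\Phi(t))^2 .
$$
For a fixed small $\alpha$ and all small $\delta$, the right side is at least $c'(\delta+\alpha\Phi(t))$ with $c'>0$. In (16), the left side is at least $c\alpha\varphi$, and the right side is at most $K(\delta+\alpha+\alpha/\kappa)\alpha\varphi$. So (16) also holds, after decreasing $\alpha$ if necessary.

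For $t\ge0$, $s(g(t))$ has a positive lower bound $s_0$ independent of $\delta$. By (3), $x(t)\to0$ as $t\to\infty$, uniformly in $\delta$. We can therefore switch to the motion of Lemma 3 at a time $t_1$ independent of $\delta$. This gives
$$
T(\delta)\le t_1-t_0+D/u=\bar\sigma^{-1}\log(1/\delta)+O(1).
$$
Letting $\bar\sigma\uparrow\sigma_*(b)$ proves (13) and the last claim of (i).

**Departure from $b$ itself.** Let $\sigma_*(b)=\infty$. Take $\delta=0$, $t_0=0$ and pulse (b). We have
$$
\varphi\le K\langle t\rangle^n,\qquad \Phi\le K\langle t\rangle^{n+1},\qquad \int_0^t\langle\tau\rangle^q\varphi\,d\tau\ge c\langle t\rangle^{n+q+1}.
$$
Since $n\ge q$, (15) gives, for small $\alpha$,
$$
s_j(t)\ge c\alpha\langle t\rangle^{n+q+1}-K\alpha^2\langle t\rangle^{2n+2}\ge\tfrac c2\alpha\langle t\rangle^{n+q+1}.
$$
In (16), the left side is at least $c\alpha\langle t\rangle^q\varphi$, and the right side is at most $K(1+1/\kappa)\alpha^2\langle t\rangle^n\varphi$. So (16) holds for small $\alpha$.

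The reference is now uniformly strictly feasible for $t\ge1$, and $x\to0$. Apply Lemma 3 successively with radii $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ and speeds tending to zero. Before each stage, wait until $x$ is small enough. The resulting trajectory satisfies $g,y_i\to r^\star$. ∎

The lower bound applies to every descent governor, and (14) does not require regularity. The matching trajectories are planned from the model and the costs.

## 5. Optimality Preservation and the Tracking Layer

Theorem 1 turns optimality preservation into a property of the tracking layer. We say that *safe descent preserves optimality at $b$* if, for all costs satisfying Assumption 1 and all $\kappa>0$, some safe $\kappa$-descent trajectory starting at rest at $b$ converges to $r^\star$.

**Theorem 2 (Decoupling criterion).** Suppose that all constraints active at $b\in\partial\mathcal S$ have the same gradient $a$. Let $\mathcal I$ be the set of agents with an active constraint, and assume $a^\top G_i(\sigma;b)\ne0$ for $i\in\mathcal I$ and $\sigma\ge0$. Then safe descent preserves optimality at $b$ if and only if there are scalar rational functions $\psi_i$ with
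$$
a^\top G_i(\sigma;b)\equiv\psi_i(\sigma)a^\top,\qquad i\in\mathcal I. \tag{17}
$$
In particular, suppose that the layers are linear, that $\det G_i(\sigma)\ne0$ for $\sigma\ge0$, and that all agents have the same single constraint. Then safe descent preserves optimality at every boundary point if and only if $G_i=\psi_iI$ for every $i$.

*Proof.* Concavity and strict feasibility imply $a\ne0$. Under (17), $\psi_i(0)=1$ and $\psi_i$ has no zero on $[0,\infty)$, so it is positive there. Thus $b$ is regular, and (7) is the ordinary KKT condition for every $\sigma$. Either $b=r^\star$, or Theorem 1(i) applies.

If (17) fails, then $\nu:=G_i(\sigma;b)^\top a$ is not parallel to $a$ for some $i\in\mathcal I$ and $\sigma>0$. Give every agent the cost $\frac12|r-b+\nu/N|^2$. Then $\nabla C(b)=\nu$, so $b$ is $\sigma$-KKT and $b\ne r^\star$. By Proposition 1, it cannot be left at small gain.

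In the last case, every direction is the inward normal at some boundary point of $\mathcal S$. A matrix for which every nonzero vector is a left eigenvector is a multiple of $I$. ∎

Traps also occur for a fixed cost, arbitrarily close to its optimum.

**Assumption 3 (Nondegenerate boundary optimum).** One function $\eta$, shared by all agents, is the only active constraint at $r^\star$. Moreover, $\nabla C(r^\star)=\lambda\nabla\eta(r^\star)$ with $\lambda>0$.

**Theorem 3 (Accumulation of traps).** Let Assumption 3 hold, and suppose that (17) fails at $r^\star$ for some agent $i$. For all small $\sigma>0$ there are $\sigma$-KKT points $b(\sigma)\ne r^\star$, and $b(\sigma)\to r^\star$ as $\sigma\downarrow0$. There is a single $\kappa_0>0$ such that (10) holds at all of them for $\kappa\le\kappa_0$.

For such $\kappa$, there are no constants $K,m,c>0$ for which every strictly feasible rest state admits a safe $\kappa$-descent trajectory with
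$$
|g(t)-r^\star|\le K\,s(g(0))^{-m}e^{-ct},\qquad t\ge0. \tag{18}
$$

*Proof.* Consider the $C^1$ system
$$
\nabla C(b)-\lambda'G_i(\sigma;b)^\top\nabla\eta(b)=0,\qquad \eta(b)=0 .
$$
At $\sigma=0$ it has the solution $(b,\lambda')=(r^\star,\lambda)$. Since $G_i(0;\cdot)\equiv I$, its Jacobian in $(b,\lambda')$ there is
$$
\begin{pmatrix}\nabla^2C-\lambda\nabla^2\eta&-\nabla\eta\\ \nabla\eta^\top&0\end{pmatrix}.
$$
This matrix is nonsingular, because its upper left block is positive definite and $\nabla\eta\ne0$. The implicit function theorem gives $b(\sigma)\to r^\star$ and $\lambda'(\sigma)\to\lambda$. The multipliers are positive and bounded, so one $\kappa_0$ satisfies (9) for all small $\sigma$.

If $b(\sigma)=r^\star$, the component of $G_i(\sigma;r^\star)^\top\nabla\eta(r^\star)$ orthogonal to $\nabla\eta(r^\star)$ vanishes. That component is a nonzero rational function, so this happens for only finitely many $\sigma$.

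Finally, suppose that (18) holds, and take $b=b(\sigma)$ with $\sigma<c/m$. Since $s(b_\delta)\ge s^\circ\delta$, we get $T(\delta)\le(m/c)\log(1/\delta)+O(1)$. This contradicts (14). ∎

## 6. Jamming of DSM-Filtered Gradient Flows

Theorems 1–3 concern the best possible descent governor, which can always make progress from a strictly feasible rest state. A particular filter can do worse. The next result needs neither small gain nor anisotropy.

**Theorem 4 (Jamming).** Let Assumption 3 hold, and fix $\kappa,R,k_1,k_2>0$. Consider trajectories of (1) and (5) with $g\in\mathcal S$ such that, whenever $|g-r^\star|\le R$,
$$
|x|\le k_1\eta(g),\qquad \{v:|v|\le k_2\eta(g)\}\subseteq\mathcal K(t). \tag{19}
$$
There are $R_0,K,c>0$ such that every such trajectory with $|g(0)-r^\star|\le R_0$ converges to rest at a point $g_\infty\in\partial\mathcal S$, and
$$
|g(t)-g_\infty|\le K\eta(g(0))e^{-ct}. \tag{20}
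$$
In particular, $g_\infty\ne r^\star$ whenever $|g(0)-r^\star|>K\eta(g(0))$. If $p\ge2$, every neighborhood of $r^\star$ contains a nonempty open set of strictly feasible references that satisfy this inequality.

*Proof.* Work in the ball $|g-r^\star|\le R'$, where $R'\le R$ is small and is fixed below. In this ball $s=\eta(g)\le KR'$. Since $F(\chi^\star(g),g)=0$, (19) gives
$$
|y_1-g|+|\dot y_1|+|\xi-\nabla C(g)|\le Ks. \tag{21}
$$
Minimize the projection inequality $(\rho+\kappa\xi)^\top\rho\le(\rho+\kappa\xi)^\top v$ over the ball in (19). This gives
$$
|\rho|^2+\kappa\xi^\top\rho\le-k_2s|\rho+\kappa\xi|\le-\kappa k_2s|\xi|+k_2s|\rho| .
$$
By (21) and completion of the square,
$$
\kappa\nabla C(g)^\top\rho\le-|\rho|^2+Ks|\rho|-\kappa k_2s|\xi|\le Ks^2-\kappa k_2s|\xi| .
$$
Since $\nabla C(r^\star)\ne0$, it follows that $\frac d{dt}C(g)\le-c_0s$ for small $R'$, with $c_0>0$ independent of $R'$.

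Let $\mathcal L:=C-\lambda\eta$, and define
$$
Z:=C(g)-\mathcal L(y_1)=\lambda s+\mathcal L(g)-\mathcal L(y_1).
$$
Because $\nabla\mathcal L(r^\star)=0$, (21) gives $|Z-\lambda s|\le KR's$ and $\dot Z\le-c_0s+KR's$. Fix $R'$ so that $\lambda s/2\le Z\le3\lambda s/2$ and $\dot Z\le-c_0s/2$.

Then $\eta(g(t))\le3\eta(g(0))e^{-ct}$ until the first exit from the ball. Integrating $\dot y_1$ and using (21), we obtain
$$
|g(t')-g(t)|\le K\eta(g(0))e^{-ct}
$$
for $t\le t'$ before that exit. For small $R_0$, no exit is possible. Thus $g$ converges, (20) holds, and $x\to0$ by (19).

For the last claim, take references near a boundary point that is close to $r^\star$ but different from it. ∎

We now verify (19) for the governor of [1]. Agent $i$ has a state $\chi_i$ with dynamics $F_i$, a Lyapunov function $V_i$, and energy thresholds $\Gamma(g)$ that define the margins $\Gamma-V_i$. On the agreement set, $\mathcal K$ is given by the rows
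$$
\nabla\eta_{ik}^\top\rho+\alpha_\eta\eta_{ik}\ge0,\qquad
(\nabla\Gamma-\nabla_gV_i)^\top\rho-\nabla_{\chi_i}V_i^\top F_i+\alpha_\Gamma(\Gamma-V_i)\ge0, \tag{22}
$$
with positive constant rates $\alpha_\eta$ and $\alpha_\Gamma$.

**Proposition 2 (DSM filters jam).** Let Assumption 3 hold, and let each $V_i$ satisfy (2) for the tracking error of agent $i$. Suppose that all thresholds are $C^1$, and that each agent's threshold $\Gamma_i$ for $\eta$ satisfies
$$
c\eta^2\le\Gamma_i\le K\eta^2,\qquad|\nabla\Gamma_i|\le K\eta \tag{23}
$$
near $r^\star$ in $\mathcal S$. Suppose that the other thresholds are positive at $r^\star$. Fix any positive gain and rates.

Consider an initial state with $g(0)$ sufficiently close to $r^\star$, $\eta(g(0))>0$, $|x(0)|\le\bar x$ and nonnegative margins. Then solutions of (1), (5) and (22) exist, every maximal solution is defined for all time, and each satisfies the conclusions of Theorem 4.

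*Proof.* The rows (22) keep the margins nonnegative and give $\eta(g(t))\ge e^{-\alpha_\eta t}\eta(g(0))>0$. Near $r^\star$, the inequalities $V_i\le\Gamma_i\le K\eta^2$ give the first part of (19). They also keep $|x|$ below $\bar x$.

In the row for $\Gamma_i$, the normal has size at most $K\eta$. The constant term is at least
$$
\frac{d_3}{d_2}V_i+\alpha_\Gamma(\Gamma_i-V_i)\ge\min\Big\{\frac{d_3}{d_2},\alpha_\Gamma\Big\}\Gamma_i\ge c\eta^2 .
$$
This row and the reference row for $\eta$ therefore admit all $|\rho|\le k_2\eta$, for small $k_2$. The remaining rows have bounded normals and constant terms bounded away from zero. This proves (19).

When $\eta>0$, the point $\rho=0$ satisfies every row strictly. The QP solution is then continuous near the current state, so Peano's theorem gives local solutions. The proof of Theorem 4 applies on the interval of existence and keeps each solution in a compact set near $r^\star$. Together with the lower bound on $\eta$, this makes the solution complete. ∎

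**Remark 3 (Relation to [1]).** For a linear layer, a quadratic $V_i$ and an affine $\eta$, the exact threshold is a positive multiple of $\eta^2$, so (23) holds. At a rest state on this boundary, the DSM row reads $0\ge0$. A pointwise equilibrium test therefore sees only the static constraint, although the margin restricts motion at nearby states. The multiplier of this zero row is not unique, so the strong regularity assumed in the convergence theorem of [1] fails at $r^\star$. Proposition 2 shows that, for $p\ge2$, the convergence conclusion then fails as well.

## 7. Exponential Convergence Without Descent

The bound (18) becomes attainable once (4) is dropped. We combine a margin-limited speed [6] with an inward push proportional to the optimality residual, in the spirit of [17].

Let $q:=(1-\omega^2/\vartheta^2)^{1/2}$ and $\epsilon:=(1-q)/(4D)$. Define
$$
P:=\Pi_{\mathcal S}\big(g-\omega\vartheta^{-2}\xi\big),\qquad\Delta:=|P-g|,
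$$
$$
\rho=\mu\big[P-g+\epsilon\Delta(g^\circ-g)\big],\qquad\mu:=\bar\mu\min\{1,s(g)/\Delta\}, \tag{24}
$$
with $\mu=\bar\mu$ when $\Delta=0$. This feedback is locally Lipschitz on $\{s>0\}$. Like the coupled QP of [1], it requires a network-wide computation.

**Theorem 5 (Safe exponential convergence).** There are $L,\bar\mu_0>0$ with the following property. For each $\bar\mu\in(0,\bar\mu_0]$, there are $K,m,c>0$ such that every solution of (1) and (24) with
$$
s(g(0))>0,\qquad |x(0)|\le\bar x,\qquad LU(0)\le s(g(0))
$$
exists for all time, is safe, and satisfies
$$
|g(t)-r^\star|+|x(t)|\le K\,s(g(0))^{-m}e^{-ct}.
$$

*Proof.* Let $\bar s:=\max_{\mathcal S}s$. Choose $L$ so that, in the operating region, $|\eta_{ik}(y_i)-\eta_{ik}(g)|\le LU$, and $LU\le\bar s$ implies $|x|<\bar x$.

We have $|\rho|\le2\mu\Delta\le2\bar\mu s$. Hence $|\dot s|\le K\bar\mu s$, and $s$ stays positive. For small $\bar\mu$, (3) gives
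$$
\tfrac d{dt}(s-LU)\ge\gamma LU-K\bar\mu s\ge-\gamma(s-LU).
$$
Thus $LU\le s$ at all times, which proves safety and completeness.

Put $d:=|g-r^\star|$. The map $g\mapsto\Pi_{\mathcal S}(g-\omega\vartheta^{-2}\nabla C(g))$ is a $q$-contraction with fixed point $r^\star$. So $|P-r^\star|\le qd+KU$ and $\Delta\le2d+KU$. Consequently,
$$
\dot d\le\mu\big(-\tfrac{1-q}2d+KU\big),\qquad\dot U\le-\gamma U+K\mu(d+U).
$$
Choose $\theta>0$ small, and then $\bar\mu_0$ small. The function $Y:=d+\theta U$ then satisfies $\dot Y\le-c\mu Y$. Therefore $Y(t)\le Y(0)e^{-c\Theta(t)}$, where $\Theta(t):=\int_0^t\mu$.

It remains to bound $\Theta$ from below. Apply concavity to a constraint that attains the minimum $s$. Since $P\in\mathcal S$ and $\epsilon\Delta\le1$,
$$
\dot s\ge\mu\big(-s+\epsilon\Delta(s^\circ-s)\big)\ge\mu(-2s+\epsilon s^\circ\Delta).
$$
Divide by $s$ and integrate. Using $\bar\mu\le\mu+\mu\Delta/s$, we obtain
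$$
\bar\mu t\le\Theta(t)+\frac{2\Theta(t)+\log\big(\bar s/s(g(0))\big)}{\epsilon s^\circ}.
$$
Substitution into the bound for $Y$ completes the proof. ∎

## 8. Benchmark Example

The traps can be computed in closed form for the anisotropic benchmark of [1]. Its five agents have the cost $\frac12|r-o|^2$, with $o=(2.5,2.5)$, and the tracking transfer matrix
$$
G(\sigma)=\operatorname{diag}\Big(\frac1{\sigma^2+3\sigma+1},\ \frac8{\sigma^2+5\sigma+8}\Big).
$$
The optimum lies on the face $\mathbf n^\top r=\sqrt3$ of a hexagon, where $\mathbf n=(\sqrt3/2,1/2)$. The ratio of the two diagonal entries,
$$
\zeta(\sigma):=\frac{8(\sigma^2+3\sigma+1)}{\sigma^2+5\sigma+8},
$$
increases strictly from $1$ to $8$. Solving (7) on this face with $\mu_{ik}=0$ gives
$$
b(\sigma)=o-\frac{2(\mathbf n^\top o-\sqrt3)}{3+\zeta(\sigma)}\big(\sqrt3,\ \zeta(\sigma)\big).
$$
These points are regular, with $v=-\mathbf n$. Monotonicity of $\zeta$ gives $\sigma_*(b(\sigma))=\sigma$.

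| $\sigma$ | $0$ | $2$ | $\to\infty$ |
|---|---|---|---|
| $b(\sigma)$ | $(1.042,\,1.658)=r^\star$ | $(1.667,\,0.577)$ | $(1.970,\,0.052)$ |

At the limit point, $o-b$ is parallel to $\operatorname{diag}(1,8)\mathbf n$. This is the equilibrium condition of the HOCBF baseline, which ends near $(1.96,0.06)$ in [1]. The spurious HOCBF equilibrium is thus one end of a segment of discounted KKT points whose other end is the optimum.

For $\sigma>2$, the conclusions of Theorem 1(ii) hold at the gain $\kappa=1/5$ used in [1]. To see this, start at rest at $b_\delta$ with $b=b(\sigma)$. Transforming the output constraint gives $\nabla C(b)^\top\hat\rho\ge-K\delta$. Since $\|G\|_{H^\infty}=1$, (11) applied to $g-b_\delta$ gives
$$
\|\xi-\nabla C(b)\|_\sigma\le K\delta+(10/\sigma)\|\rho\|_\sigma .
$$
Then (4) yields $(5-10/\sigma)\|\rho\|_\sigma^2\le K\delta(1+\|\rho\|_\sigma)$. Hence $\|\rho\|_\sigma^2\le K\delta$, which proves the trapping claim and (14). The upper bound in Theorem 1 holds at every gain.

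The successful runs reported in [1] start well inside the hexagon, so they do not test these states. They also use a Lyapunov function with only semidefinite dissipation, which Proposition 2 does not cover. The calculation above does not depend on the choice of margin.

## 9. Conclusion and Future Work

For convex agreement problems with exponentially stable tracking, the reach of safe descent is governed by the transfer matrices along the whole positive real axis. At regular points and small gain, discounted KKT points are exactly the traps, and the smallest discount rate fixes the escape time. No choice of barrier removes these traps as long as the governor satisfies the descent inequality. Quadratic, strictly dissipative DSM filters can in addition jam from the interior, whereas a governor that allows ascent converges exponentially from strictly feasible rest states.

It remains open to characterize traps at large gain or without regularity, to attain the optimal escape exponent by a model-free feedback, and to implement (24) with neighbor communication only.

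## References

[1] Z. Shangguan, W. Xiao, B. Yang, X. Guan. Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems. arXiv:2607.02192, 2026.

[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, F. Dörfler. Optimization algorithms as robust feedback controllers. *Annual Reviews in Control*, 57, 2024.

[3] A. Allibhoy, J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automatic Control*, 69(6), 2024.

[4] G. Delimpaltadakis, P. Mestres, J. Cortés, W. P. M. H. Heemels. Safe feedback optimization through control barrier functions. arXiv:2602.09928, 2026.

[5] P. Mestres, S. S. Mousavi, A. D. Ames. Dynamical properties of safety filters for linear systems and affine control barrier functions. arXiv:2603.17401, 2026.

[6] M. M. Nicotra, E. Garone. The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems. *IEEE Control Systems Magazine*, 38(4), 2018.

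[7] V. Freire, M. M. Nicotra. Using dynamic safety margins as control barrier functions. arXiv:2404.01445.

[8] S. Nakano, E. Garone, G. Notomista. Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach. arXiv:2604.04001, 2026.

[9] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control*, 10(2), 1972.

[10] J.-P. Aubin, H. Frankowska, C. Olech. Controllability of convex processes. *SIAM J. Control and Optimization*, 24(6), 1986.

[11] W. P. M. H. Heemels, M. K. Camlibel. Controllability of linear systems with input and state constraints. *Proc. 46th IEEE Conference on Decision and Control*, 536–541, 2007.

[12] R. H. Middleton. Trade-offs in linear control system design. *Automatica*, 27(2), 1991.

[13] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

[14] S. Darbha, S. P. Bhattacharyya. On the synthesis of controllers for a nonovershooting step response. *IEEE Trans. Automatic Control*, 48(5), 2003.

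[15] D. Cass. Optimum growth in an aggregative model of capital accumulation. *Review of Economic Studies*, 32(3), 1965.

[16] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Research and Development*, 16(4), 1972.

[17] D. M. Topkis, A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM J. Control*, 5(2), 1967.

[18] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
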